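\documentclass[11pt,a4paper]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand*{\maxstp}{\textsc{MaxSTP}}
\newcommand*{\clique}{\textsc{Clique}}
\newcommand*{\integers}{\mathbb{Z}}
\newcommand*{\reals}{\mathbb{R}}
\newcommand*{\opt}{\mathrm{opt}}
\newcommand*{\xc}{\mathrm{xc}}
\newcommand*{\Fix}{\mathrm{Fix}}
\newcommand*{\tw}{\mathsf{tw}}
\newcommand*{\vc}{\mathsf{vc}}
\newcommand*{\FPT}{\mathsf{FPT}}
\newcommand*{\Wone}{\mathsf{W[1]}}
\newcommand*{\ba}{\mathbf{a}}
\newcommand*{\bb}{\mathbf{b}}

\newcommand{\pbDef}[3]{%
\begin{center}
\fbox{\begin{minipage}{0.94\columnwidth}
#1\\[5pt]
\begin{tabular}{l p{0.72\columnwidth}}
Input: & #2\\
Question: & #3
\end{tabular}
\end{minipage}}
\end{center}}

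\title{Optimal Treedepth Exponents for\\ the Maximum Simple Temporal Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\maxstp\ asks for a largest consistent subset of a given set of difference constraints. Fichte et al.\ showed that it is fixed-parameter tractable in the magnitude $k$ and the vertex cover number $\vc$, and asked whether this extends to treedepth. It does, and we determine the cost. For fixed $k$, an instance supplied with an elimination forest of depth $d$ can be solved in $O^*(2^{(1/4+o(1))d^2})$ time. Already for $k=1$, the constant $1/4$ is optimal: unconditionally for linear programs (extended formulations) and pure dynamic programming ($(\max,+)$-circuits), and for arbitrary algorithms under CNF-SETH, the exhaustive-search hypothesis for clauses of unbounded width. For pure branching ($(\max,+)$-formulas) the optimal constant is $1/2$. We obtain the optimal exponents in these three models for every $k$. In the same models, the known dependence $(k\cdot\vc)^{\vc}$ is optimal up to a factor $1-o(1)$ in the exponent, and the known dependence $(nk)^{\tw}$ for $n$ variables and treewidth $\tw$ is optimal up to an additive constant in the exponent.
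\end{abstract}

\section{Introduction}

The \emph{simple temporal problem}~\cite{DMP} is the problem of deciding whether constraints of the form $a\le x-y\le b$ and $a\le x\le b$ can be satisfied together. When they cannot, one may try to keep as many of them as possible. This is the NP-hard problem \maxstp. Fichte, Groven, Jonsson, Lagerkvist and de~Vlas~\cite{source} studied it in terms of the \emph{magnitude} $k$, which is the largest absolute value of a finite bound, and the structure of the primal graph. They gave an algorithm whose running time is roughly $(2k\cdot\vc)^{\vc}$ for vertex cover number $\vc$, and one whose running time is roughly $(nk)^{\tw}$ for $n$ variables and treewidth $\tw$. They also proved $\Wone$-hardness for treewidth when $k=1$, and left open what happens for the intermediate parameter \emph{treedepth}.

Tractability itself follows quickly from their methods. Paths in a graph of treedepth $d$ have fewer than $2^d$ vertices, so \cite[Lemma~6]{source} leaves about $2^dk$ values for each variable. This gives a running time of roughly $2^{d^2}k^d$. We ask how far this bound, and the two bounds above, can be improved.

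Such questions have traditionally been answered under the exponential-time hypothesis (ETH). For instance, Katsikarelis, Lampis and Paschos~\cite{KLP} used it to obtain a $2^{\Theta(d^2)}$ treedepth bound for the scattered set problem, with the constant undetermined. Bonamy et al.~\cite{Bonamy} used it to exclude $O^*(2^{o(\tw\log\tw)})$ time for feedback arc set, a special case of \maxstp. However, refutations of ETH were reported in October 2026 (see~\cite{MIT,Molter}). Our main lower bounds therefore use no hypothesis. They hold in three standard models: $(\max,+)$-formulas, which describe pure branching; $(\max,+)$-circuits, which describe pure dynamic programming~\cite{Jukna}; and extended formulations, which describe linear programs. The last two models cover all \maxstp\ algorithms in~\cite{source}. Width-based lower bounds in these models are known for independent set~\cite{Korhonen}, connectivity problems~\cite{KN}, homomorphism polynomials~\cite{KPR} and sparse $0/1$ programs~\cite{FMP}. We know of none for \maxstp.

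In Section~\ref{sec:td} we show that the worst-case size of both circuits and linear programs is $2^{(1\pm o(1))E(d,k)}$, up to factors polynomial in the instance size, where
\[
E(d,k)=\max_{j\in[0,d]} j\,(d-j+\log k)=
\begin{cases}
(d+\log k)^2/4 & \text{if } \log k\le d,\\
d\log k & \text{otherwise.}
\end{cases}
\]
This expression reflects a trade-off. One can spend $j$ levels of an elimination forest on $j$ variables that store information, and the remaining $d-j$ levels on a path that measures distances up to $2^{d-j}k$. For fixed $k$ the best split is even, and the exponent is $d^2/4$. When the forest is supplied, the upper bound is an algorithm, and no algorithm has a smaller constant unless CNF-SETH fails. This hypothesis concerns clauses of unbounded width and remains open~\cite{MIT}.

Section~\ref{sec:other} returns to the parameters of~\cite{source}. In all three models, size $(k\cdot\vc)^{(1-o(1))\vc}$ is necessary for every $k\ge 1$, and size $(nk)^{\tw-1-o(1)}$ is necessary for every fixed $\tw\ge2$. For arbitrary algorithms and $k=1$, we also exclude exponents that are effectively $o(d^2)$ or $o(\vc\log\vc)$, assuming only $\FPT\neq\Wone$. Finally, Section~\ref{sec:branching} compares dynamic programming with branching. Treedepth is often used because it allows the tables of a dynamic program to be dropped at little cost. For \maxstp\ the cost is large: the optimal exponent for formulas is
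\[
F(d,k)=d^2/2+d\log k,
\]
which for fixed $k$ is asymptotically twice $E(d,k)$.

Three ideas come from earlier work. The algorithm uses the distance-halving argument from Ehrenfeucht--Fra\"iss\'e games on linear orders~\cite{Libkin}. The bounds for linear programs embed a matrix of Kwan, Sauermann and Zhao~\cite{KSZ}. The bound for formulas adapts the parse-tree method of Komarath, Pandey and Rahul~\cite{KPR}.

\section{Preliminaries}

Logarithms have base two, $O^*(\cdot)$ suppresses factors polynomial in the input length, and $[\,\cdot\,]$ around a statement denotes its truth value in $\{0,1\}$.

\subsection{Simple Temporal Problems}

An \emph{instance} $I=(V,C)$ has a set $V$ of variables and a multiset $C$ of constraints $a\le x-y\le b$ or $a\le x\le b$, whose bounds are integers or infinite. It is \emph{binary} if only the first kind occurs, and its \emph{size} is $|I|=|V|+|C|$. Throughout, the integer $k\ge1$ is an upper bound on the magnitude. A consistent set of constraints has an integer solution~\cite{DMP}, so all our assignments are integral.

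For weights $w\in\reals_{\ge0}^C$, let $w(f)$ be the total weight of the constraints satisfied by the assignment $f$, and let $\opt_I(w)=\max_f w(f)$.

\pbDef{\maxstp}{An instance $I$ and an integer $m$.}{Is $\opt_I(1,\dots,1)\ge m$?}

Integer weights can be simulated by repeating constraints.

\subsection{Parameters and Hypotheses}

The \emph{primal graph} joins two variables if they share a constraint, and all graph parameters refer to it. An \emph{elimination forest} is a rooted forest on $V$ in which every edge of the primal graph joins a vertex to one of its ancestors. Its \emph{depth} is the largest number of vertices on a root-to-leaf path, and the \emph{treedepth} is the least possible depth. A path on $L$ vertices has treedepth $\lceil\log(L+1)\rceil$.

\emph{CNF-SETH}~\cite{Cygan} states that there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $r$ variables, and clauses of any width, is decidable in $O^*(2^{(1-\varepsilon)r})$ time. We refer to Boolean variables as \emph{bits}.

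In lower bounds under $\FPT\ne\Wone$, little-$o$ is effective: $o(g(p))$ means at most $g(p)/s(p)$ for a computable, nondecreasing and unbounded function $s$. We use two standard facts (see~\cite[Section~2]{Molter}). First, a \clique\ instance with $\nu$ vertices and target size $h$ can be written as a CNF formula with $h$ groups of $\lceil\log\nu\rceil$ bits and $O(h^2\nu^2)$ clauses, each of which meets at most two groups. Second, let $g$ be computable and nondecreasing. Suppose that \clique\ reduces in fixed-parameter time to instances whose parameter $p$ satisfies $g(p)\le g'(h)\log\nu$ for a computable $g'$. Then an $O^*(2^{o(g(p))})$ algorithm for these instances implies $\FPT=\Wone$.

\subsection{Circuits, Formulas and Linear Programs}

A \emph{circuit for $I$} has input gates labelled by $0$ or by a weight $w_c$ with $c\in C$, and binary gates $\max$ and $+$. It must output $\opt_I(w)$ for every $w\ge0$. Its size is its number of gates, and it is a \emph{formula} if it is a tree. A circuit may depend arbitrarily on $I$, but not on $w$.

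Let $P(I)\subseteq[0,1]^C$ be the convex hull of the characteristic vectors of the consistent subsets of $C$. An \emph{extended formulation} is a system of linear equations and inequalities whose solution set projects onto $P(I)$. We write $\xc(I)$ for the least number of inequalities in such a system. Since $P(I)$ is closed downwards in the nonnegative orthant,
\begin{equation}\label{eq:down}
P(I)=\{y\ge0 : w\cdot y\le\opt_I(w)\text{ for all }w\ge0\}.
\end{equation}

The next lemma is a version of the construction of Martin, Rardin and Campbell~\cite{MRC}. By it, lower bounds on $\xc(I)$ also apply to circuits and formulas.

\begin{lemma}\label{lem:lp}
If $I$ has a circuit of size $s$, then $\xc(I)\le 2s+2|C|$.
\end{lemma}
\begin{proof}
We may assume that the output is the only sink. Introduce a nonnegative variable for each wire. The \emph{load} of the output is $1$, and the load of any other gate is the sum over its outgoing wires. Require that each incoming wire of a $+$ gate equals its load, and that the incoming wires of a $\max$ gate sum to its load. Let $y_c$ lie between $0$ and the total load of the inputs labelled $w_c$.

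Evaluate the circuit at some $w\ge0$. At each non-input gate, load times value is at least the sum, over the incoming wires, of the wire variable times the value on the wire. Summing over these gates gives $\opt_I(w)\ge w\cdot y$. Equality is attained when every $\max$ gate passes its load to a larger argument and $y$ is maximal. The feasible $y$ form a polytope that is closed downwards, so it equals the right-hand side of~\eqref{eq:down}.
\end{proof}

Choose some points of $P(I)$ and some inequalities valid for $P(I)$, and form the matrix of their slacks. By Yannakakis' theorem~\cite{Yannakakis}, the set of its nonzero entries is a union of at most $\xc(I)+1$ \emph{rectangles}, that is, products of a set of rows and a set of columns. We bound rectangles with the following result, where $H$ is the binary entropy function.

\begin{theorem}[Sgall~\cite{Sgall}; see Theorem~3.3 in~\cite{KSZ}]\label{thm:sgall}
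Let $1\le s<m\le r$ be integers with $s\le r/2$, and let $\mathcal A,\mathcal B\subseteq\{0,1\}^r$. If the products $\ba\cdot\bb$ with $\ba\in\mathcal A$ and $\bb\in\mathcal B$ take at most $s$ values modulo $m$, then $|\mathcal A||\mathcal B|\le 2^{r+s+H(s/r)r}$.
\end{theorem}

\section{The Optimal Exponent for Treedepth}\label{sec:td}

We first give the algorithm. We then develop a way of encoding clauses by temporal constraints, and use it to show that the algorithm is optimal.

\subsection{Upper Bound}

Let $f$ and $g$ be assignments to the same nonempty finite set $A$. Write $f\equiv_R g$ if, for all $x,y\in A$, the differences $f(x)-f(y)$ and $g(x)-g(y)$ are equal, or both at least $R$, or both at most $-R$. If $R>k$, then $f$ and $g$ satisfy the same binary constraints of magnitude at most $k$. Adding a variable preserves the equivalence at half the radius (cf.~\cite[Chapter~3]{Libkin}).

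\begin{lemma}\label{lem:halve}
If $f\equiv_{2R}g$ and $u\notin A$, then for every $a\in\integers$ there is $b\in\integers$ with $f[u\mapsto a]\equiv_R g[u\mapsto b]$.
\end{lemma}
\begin{proof}
Suppose that $|a-f(x)|<R$ for some $x\in A$, and put $b=g(x)+a-f(x)$. Let $y\in A$. If $|f(x)-f(y)|<2R$, then $b-g(y)=a-f(y)$. Otherwise these two numbers are both greater than $R$ or both less than $-R$.

If there is no such $x$, then $A$ splits into a part $A^-$ where $f\le a-R$ and a part $A^+$ where $f\ge a+R$. Hence $g(y)-g(x)\ge2R$ for all $x\in A^-$ and $y\in A^+$. Take $b=\max g(A^-)+R$, or $b=\min g(A^+)-R$ if $A^-$ is empty.
\end{proof}

\begin{theorem}\label{thm:upper}
Every instance $I$ of magnitude at most $k$ and treedepth at most $d$, where $d\ge2$, has
\begin{enumerate}
\item a circuit and an extended formulation of size $2^{E(d,k)+O(d\log d)}|I|$, and
\item a formula of size $2^{F(d,k)+O(d\log d)}|I|$.
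\end{enumerate}
Given an elimination forest of depth $d$, \maxstp\ can be solved in time $O^*(2^{E(d,k)+O(d\log d)})$, and in polynomial space and time $O^*(2^{F(d,k)+O(d\log d)})$.
\end{theorem}
\begin{proof}
Add a variable $z$, replace each constraint $a\le x\le b$ by $a\le x-z\le b$, and make $z$ the parent of all roots. This does not change which sets are consistent. Give $z$ level $0$, so that the other variables have levels between $1$ and $d$. Let $A_v$ consist of $v$ and its ancestors, and let $C_v$ contain the constraints whose deepest variable is $v$. For $f\colon A_v\to\integers$, define
\begin{equation}\label{eq:dp}
DP(v,f)=\sum_{c\in C_v\text{ satisfied by }f} w_c\;+\sum_{u\text{ child of }v}\ \max_{a\in\integers}DP(u,f[u\mapsto a]).
\end{equation}
No constraint joins the subtrees of two siblings, so $\opt_I(w)=DP(z,z\mapsto0)$.

Put $R_j=(k+1)2^{d-j}$, and let $v$ have level $j$. Then $DP(v,f)$ depends only on the $\equiv_{R_j}$-class of $f$. For the first sum this holds because $R_j>k$. For the second it follows from Lemma~\ref{lem:halve}, by induction from the leaves.

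Call $f$ \emph{reduced} if its least value is $0$ and consecutive values differ by at most $R_j$. Translating $f$ and shrinking every larger gap to $R_j$ gives an equivalent reduced assignment. We have $|A_v|=j+1$ and $R_j+1\le3k2^{d-j}$, so there are at most $(j+1)!\,(3k2^{d-j})^j$ reduced assignments. For reduced $f$, the maximum in~\eqref{eq:dp} can be restricted to $-R_{j+1}\le a\le jR_j+R_{j+1}$. This leaves at most $(j+1)\cdot3k2^{d-j}$ values.

Now compute~\eqref{eq:dp} once for each reduced assignment. A constraint in $C_v$ costs $O(1)$ gates per assignment. A child of $v$, which has level $j+1\le d$, costs
\[
O\bigl((j+2)!\,(6k2^{d-(j+1)})^{j+1}\bigr)
\]
gates in total. Since $(k2^{d-i})^i\le2^{E(d,k)}$ for $0\le i\le d$, this gives the circuit. Lemma~\ref{lem:lp} gives the extended formulation.

If we instead evaluate~\eqref{eq:dp} recursively, reducing assignments but storing no results, then each variable is visited at most
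\[
\prod_{j=0}^{d-1}(j+1)\cdot3k2^{d-j}=d!\,(3k)^d\,2^{d(d+1)/2}
\]
times. This gives the formula and the polynomial-space algorithm. Both procedures need only polynomial work per gate.
\end{proof}

\subsection{Encoding Clauses}

Let $\Phi$ be a set of nonempty clauses on $r$ bits, and let $\varphi(\ba)\in\{0,1\}$ be the value of the clause $\varphi$ at $\ba\in\{0,1\}^r$. Consider an instance $I$ with nonnegative integer weight vectors $w_0$ and $w_\varphi$, and integers $\eta_\varphi$, for $\varphi\in\Phi$. Call an assignment \emph{proper} if it maximizes $w_0$. We say that $I$ \emph{encodes $\Phi$ on $U\subseteq\{0,1\}^r$} if the following hold.
\begin{itemize}
\item[(E1)] For every proper $f$ there is $\ba\in\{0,1\}^r$ such that $w_\varphi(f)\le\eta_\varphi+\varphi(\ba)$ for all $\varphi\in\Phi$.
\item[(E2)] For every $\ba\in U$ there is a proper $f_\ba$ such that $w_\varphi(f_\ba)=\eta_\varphi+\varphi(\ba)$ for all $\varphi\in\Phi$.
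\end{itemize}
We omit $U$ when it is $\{0,1\}^r$. In that case an encoding is a reduction. Indeed, if $N$ exceeds the sum of all entries of the vectors $w_\varphi$, then every maximizer of $Nw_0+\sum_\varphi w_\varphi$ is proper. Thus $\Phi$ is satisfiable if and only if
\begin{equation}\label{eq:sat}
\opt_I\Bigl(Nw_0+\sum_\varphi w_\varphi\Bigr)\ge N\,\opt_I(w_0)+\sum_\varphi(\eta_\varphi+1).
\end{equation}

Encodings also give unconditional bounds. Let $\Phi_{r,p}$ be the set of all clauses on exactly $2p$ distinct bits out of $r$, so that $|\Phi_{r,p}|\le(2r)^{2p}$. The matrix in the next proof and the count of its rectangles are taken from~\cite[Section~3]{KSZ}, with the degree left as a parameter.

\begin{lemma}\label{lem:xc}
Let $2\le p\le r/2$ and $\delta=1/p+H(1/p)$. If $I$ encodes $\Phi_{r,p}$ on $U$, then $\xc(I)+1\ge(|U|-1)\,2^{-\delta r-1}$.
\end{lemma}
\begin{proof}
Put $m=\lfloor r/p\rfloor+1$ and
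\[
M(\ba,\bb)=\prod_{i=0}^{p-1}(\ba\cdot\bb-im)^2\qquad(\ba,\bb\in\{0,1\}^r).
\]
Since $pm>r$, this number is zero exactly when $m$ divides $\ba\cdot\bb$.

Fix $\bb$. Then $-M(\cdot,\bb)$ has degree at most $2p$, so it is a sum of functions $G$ that each depend on a set $S$ of $2p$ bits. We can write
\[
G(\ba)=\max G-\sum_{\sigma\in\{0,1\}^S}(\max G-G(\sigma))\,[\ba|_S=\sigma],
\]
and $1-[\ba|_S=\sigma]$ is a clause. Hence $-M(\ba,\bb)=\sum_\varphi\lambda_\varphi\varphi(\ba)-\gamma$ for some $\lambda_\varphi\ge0$ and $\gamma$ that do not depend on $\ba$. For a large number $N$, consider the inequality
\[
\Bigl(Nw_0+\sum_\varphi\lambda_\varphi w_\varphi\Bigr)\cdot y\;\le\;N\,\opt_I(w_0)+\sum_\varphi\lambda_\varphi\eta_\varphi+\gamma.
\]
Let $y$ be the vector of constraints satisfied by an assignment $f$. If $f$ is proper, the inequality holds by (E1) and $M\ge0$. If not, it holds because $N$ is large. Its coefficients are nonnegative, so it is valid for $P(I)$. By (E2), its slack at $f_\ba$ is $M(\ba,\bb)$.

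Thus the nonzero entries of $M$ in the rows $U$ form a union of at most $\xc(I)+1$ rectangles. By Theorem~\ref{thm:sgall} with $s=m-1$, each has at most $2^{(1+\delta)r}$ entries. On the other hand, every row $\ba\ne0$ has at least $2^{r-1}$ nonzero entries, since flipping a coordinate of $\bb$ where $\ba$ is $1$ changes $\ba\cdot\bb$ by one. The bound follows.
\end{proof}

Our main encoding is built from \emph{rulers}. As in~\cite{source}, we use paths of equalities to represent long distances, and mutually exclusive equalities to represent choices. Fix a variable $z$. For a variable $v$ and a finite nonempty set $A$ of nonnegative integers, let $L=\lfloor(\max A)/k\rfloor$ and $p_0=z$. The gadget $\mathrm{Rul}(v,A)$ has fresh variables $p_1,\dots,p_L$ and the constraints
\begin{align*}
p_i-p_{i-1}&=k &&\text{of weight $2$, for }1\le i\le L,\\
v-p_{\lfloor s/k\rfloor}&=s\bmod k &&\text{of weight $1$, for }s\in A.
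\end{align*}
If $j$ constraints of the first kind fail, then the ruler falls into $j+1$ rigid pieces. Each piece satisfies at most one constraint of the second kind, so the weight is at most $2L+1-j$. Therefore $f$ attains the maximum $2L+1$ exactly when $f(p_i)=f(z)+ik$ for all $i$ and $f(v)-f(z)\in A$.

From now on, let $\kappa=\lfloor\log k\rfloor$. The variables $p_1,\dots,p_L$ form a path whose only other neighbours are $z$ and $v$. Suppose that $A\subseteq[0,2^\ell)$ and that $z$ is the root of the elimination tree. Then the gadget has size $O(2^\ell)$, and its ruler can be hung below $v$ using at most
\begin{equation}\label{eq:depth}
\max(0,\ell-\kappa)
\end{equation}
additional levels.

Partition the bits of $\Phi$ into \emph{blocks}. Give each block $B$ a \emph{window} $W_B$, an interval of $2^{|B|}$ nonnegative integers that we identify with the truth assignments to $B$. We require that two blocks that meet the same clause have disjoint windows. For a clause $\varphi$, let $A_\varphi$ consist of the positions, in the windows of the blocks meeting $\varphi$, that make a literal of $\varphi$ true. The instance $I(\Phi)$ contains $z$ and
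\begin{itemize}
\item for each block $B$, a variable $x_B$ and the gadget $\mathrm{Rul}(x_B,W_B)$;
\item for each clause $\varphi$, a variable $v_\varphi$, the gadget $\mathrm{Rul}(v_\varphi,A_\varphi)$, and a \emph{probe} $v_\varphi-x_B=0$ for every block $B$ meeting $\varphi$.
\end{itemize}
Let $w_0$ consist of the gadget weights, let $w_\varphi$ give weight $1$ to the probes of $\varphi$, and put $\eta_\varphi=0$.

\begin{lemma}\label{lem:ruler}
$I(\Phi)$ is binary, has magnitude at most $k$, and encodes $\Phi$.
\end{lemma}
\begin{proof}
The gadgets share only $z$, so an assignment is proper exactly when it is optimal for each of them.

\smallskip\noindent
\emph{Condition (E1).} Let $f$ be proper. The positions $f(x_B)-f(z)\in W_B$ define a string $\ba$. At most one probe of $\varphi$ holds, because the windows involved are disjoint. If the probe for $B$ holds, then the position of $x_B$ lies in $A_\varphi\cap W_B$, so $\varphi(\ba)=1$.

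\smallskip\noindent
\emph{Condition (E2).} Place the variables $x_B$ according to $\ba$, and keep all rulers intact. If some block $B$ makes $\varphi$ true, give $v_\varphi$ the value of $x_B$. Otherwise place $v_\varphi$ at any position in $A_\varphi$. Exactly $\varphi(\ba)$ probes of $\varphi$ hold.
\end{proof}

The \emph{standard layout} has $t$ blocks of $b$ bits and the windows $[(i-1)2^b,i2^b)$ for $1\le i\le t$. Put $z$ and the $t$ block variables on a path, make each $v_\varphi$ a child of the last of them, and hang every ruler below its variable. By~\eqref{eq:depth}, this elimination tree has depth at most
\begin{equation}\label{eq:standard}
t+2+\max(0,\,b+\lceil\log t\rceil-\kappa).
\end{equation}
The instance has size $O((|\Phi|+t)\,t2^b)$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:td}
For all sufficiently large $d$ and all $k\ge1$, there is a binary instance $I$ of magnitude at most $k$, treedepth at most $d$ and size $2^{O(d+\log k)}$ such that every extended formulation and every circuit for $I$ has size at least $2^{(1-o(1))E(d,k)}$. The term $o(1)$ tends to zero as $d\to\infty$, uniformly in $k$.
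\end{theorem}

Note that $E(d,k)\ge d(d+\log k)/4$. Factors polynomial in $|I|$ are thus $2^{o(E(d,k))}$, and the bound matches Theorem~\ref{thm:upper}.

\begin{proof}
Put
\[
d'=d-2-\lceil\log d\rceil,\qquad t=\min\bigl(d',\lfloor(d'+\kappa)/2\rfloor\bigr),\qquad b=d'+\kappa-t.
\]
Let $r=tb$ and $p=\lceil\sqrt d\rceil$, and take $I=I(\Phi_{r,p})$ in the standard layout. Its treedepth is at most $d$ by~\eqref{eq:standard}. Its size is $(2r)^{2p}\,2^{O(d+\log k)}=2^{O(d+\log k)}$.

We have $r=\lfloor(d'+\kappa)^2/4\rfloor$ if $\kappa\le d'$, and $r=d'\kappa$ otherwise. In both cases $r=(1-o(1))E(d,k)$. Since $p\to\infty$, Lemmas~\ref{lem:xc} and~\ref{lem:ruler} give $\xc(I)\ge2^{(1-o(1))r}$. Lemma~\ref{lem:lp} transfers the bound to circuits.
\end{proof}

The same construction limits arbitrary algorithms.

\begin{theorem}\label{thm:conditional}
Consider \maxstp\ on binary instances of magnitude at most $1$ that are supplied with an elimination forest of depth $d$.
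\begin{enumerate}
\item If it can be solved in $O^*(2^{(1/4-\varepsilon)d^2})$ time for some $0<\varepsilon<1/4$, then CNF-SETH fails. Moreover, satisfiability of fan-in-two Boolean circuits with $r$ inputs and depth $o(\sqrt r)$ is then decidable in $2^{(1-4\varepsilon+o(1))r}$ time.
\item It cannot be solved in $O^*(2^{o(d^2)})$ time, with effective little-$o$, unless $\FPT=\Wone$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a CNF formula $\Phi$ on $r$ bits, add unused bits and take the standard layout with $k=1$ and $t=b=\lceil\sqrt r\rceil$. After repeating constraints according to their weights, \eqref{eq:sat} is an equivalent instance of \maxstp. It is computed in $2^{O(\sqrt r)}|\Phi|^{O(1)}$ time and has $d=2\sqrt r+O(\log r)$. The algorithm in (1) therefore decides $\Phi$ in $O^*(2^{(1-4\varepsilon+o(1))r})$ time.

Given a Boolean circuit of depth $\Delta=o(\sqrt r)$, unfold it into a tree. Introduce a one-bit block for each internal gate. Add the usual clauses that relate a gate to its arguments, and a unit clause for the output. Colour the gates with three colours so that each gate and its arguments have pairwise distinct colours, and use one new window per colour. The gate variables fit into $2\Delta$ levels below the input blocks. To see this, start with the output gate; below a gate that has been placed, put its at most two argument gates on a path, and then treat their subtrees separately. The block variables of each clause $\varphi$ now lie on one root-to-leaf path, and we put $v_\varphi$ below them. The depth is $2\sqrt r+2\Delta+O(\log r)$ and the size is $2^{O(\sqrt r)}$, so the same calculation applies.

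For (2), apply the first reduction to the CNF encoding of \clique. Here $r=O(h\log\nu)$. The reduction takes $2^{O(\sqrt{h\log\nu})}\nu^{O(1)}\le2^{O(h)}\nu^{O(1)}$ time, and $d^2=O(h\log\nu)$.
\end{proof}

\section{Lower Bounds for Other Parameters}\label{sec:other}

We now consider the two structural algorithms in~\cite{source}. For binary instances, they give circuits of size $(O(k\cdot\vc))^{\vc+1}|I|$ and, when $\tw$ is fixed, of size $O((nk)^{\tw+1}|I|)$.

\subsection{Vertex Cover}

A small vertex cover leaves no room for private rulers, and when $k$ is small it leaves no room for disjoint windows either. We need different encodings, in which every variable outside the cover acts independently.

\begin{lemma}\label{lem:vc}
Let $\Phi$ be a nonempty set of clauses on $t$ blocks of $b$ bits, where each clause meets at most $q$ blocks, and let $D=2^b$.
\begin{itemize}
\item[(a)] There is a binary instance of magnitude at most $1$ with $\vc\le t+D$ that encodes $\Phi$.
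\item[(b)] If $D\ge t$, there is a binary instance of magnitude at most $k$ with $\vc\le t+1+D/k$ that encodes $\Phi$ on the strings whose $t$ blocks are pairwise different.
\end{itemize}
In both cases the size, the weights and the construction time are bounded by $(t|\Phi|)^{O(1)}(qD)^{O(q)}$.
\end{lemma}
\begin{proof}
Both instances have a vertex cover $Z$ that contains a variable $z$, and $w_0$ involves only $Z$. We call the other variables \emph{helpers}. A function $G$ of the proper assignments to $Z$ is \emph{realized} by a set of helpers, with weighted constraints to $Z$, if their best values earn $G$ plus a constant. Disjoint sets of helpers realize sums. It suffices to let proper assignments represent the required strings, and to realize each clause $\varphi$ with its own helpers. Their weights form $w_\varphi$ and the constant is $\eta_\varphi$, which gives (E1) and (E2).

\smallskip\noindent
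\emph{One helper.} Let $z,y_1,\dots,y_g\in Z$ have distinct values under every proper $f$. Suppose that a helper $v$ with value $s$ earns $\rho(s)$ from some constraints, where $\rho$ may depend on $f$, takes values in $\{0,\dots,g+1\}$, and satisfies $\rho(f(z))=0$. Define
\begin{equation}\label{eq:S}
S=\max_{1\le j\le g}\bigl(\rho(f(y_j))-j\bigr).
\end{equation}
Let $N=2g+2$, and add the constraints $v-y_j=0$ with weights $N-j$. These weights exceed $g+1$, so the best value of $v$ is some $f(y_j)$, and it earns $N+S$. If we also add $v-z=0$ with weight $N+1$, then it earns $N+\max(S,1)$. Thus one helper realizes $S$, and one helper realizes $\max(S,1)$.

\smallskip\noindent
\emph{Recognizing a pattern.} Suppose that each proper assignment has a \emph{pattern} in a finite set $\Pi$, and that for each $\pi\in\Pi$ there is a function $S_\pi$ of the form~\eqref{eq:S} such that
\begin{itemize}
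\item[(P1)] $S_\pi\ge0$, with equality exactly when the pattern is $\pi$, and
\item[(P2)] $\sum_{\pi\in\Pi}S_\pi$ is the same for all proper assignments.
\end{itemize}
Then $|\Pi|$ helpers realize the indicator of any given pattern $\pi$, because
\[
\max(S_\pi,1)+\sum_{\pi'\ne\pi}S_{\pi'}=[\text{the pattern is }\pi]+\sum_{\pi'\in\Pi}S_{\pi'}.
\]
A clause is a sum of at most $D^q$ indicators, each of which prescribes the contents of at most $q$ blocks. It remains to express these indicators by patterns.

\smallskip\noindent
\emph{Part (a).} Let $Z=\{z,m_1,\dots,m_{D-1},x_1,\dots,x_t\}$, and write $x<y$ for the constraint $y-x\ge1$. The vector $w_0$ gives weight $1$ to the constraints $z<m_1<\dots<m_{D-1}$ and $z<x_i$. It also gives weight $1$ to both $x_i<y$ and $y<x_i$, for every $i$ and every $y\in Z\setminus\{z,x_i\}$. An assignment is proper exactly when it is injective on $Z$, the variable $z$ is least, and the \emph{markers} $m_s$ increase. The content of block $i$ is the number of markers below $x_i$. Every string is represented.

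Whether at most $q$ blocks have prescribed contents depends only on the order of a set $J$ of $g\le3q$ variables: their variables $x_i$, and the at most two markers that should enclose each of them. Let $\Pi$ be the set of orderings $\pi=(y_1,\dots,y_g)$ of $J$. Define $\rho$ by the constraints $v-y\ge0$ of weight $1$, for $y\in J$. Then $\rho(f(y))$ is the rank of $y$ in $J$. The terms of~\eqref{eq:S} sum to zero, which gives (P1). As $\pi$ ranges over $\Pi$, the sequence of ranks of $y_1,\dots,y_g$ ranges over all permutations, which gives (P2). A clause thus needs at most $D^q((3q)!)^2$ helpers.

\smallskip\noindent
\emph{Part (b).} Let $Z$ consist of $z$, the variables $x_1,\dots,x_t$, and one ruler $p_1,\dots,p_{\lfloor D/k\rfloor}$. The vector $w_0$ is the sum of the gadgets $\mathrm{Rul}(x_i,\{1,\dots,D\})$, all on this ruler, and of the constraints $x_i<x_j$ for all $i\ne j$. Since $D\ge t$, an assignment is proper exactly when the ruler is intact and the $x_i$ have distinct positions in $\{1,\dots,D\}$ relative to $z$. We identify these positions with block contents.

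Let $y_1,\dots,y_g$ be the variables of $g\le q$ blocks. Their pattern is their tuple of positions, so $\Pi$ is the set of injective tuples $\pi=(s_1,\dots,s_g)$. A single constraint to the ruler expresses that $v$ is at a given position. To define $\rho$ for $\pi$, give weight $j$ to position $s_j$, and weight $g+1$ to every other position in $\{1,\dots,D\}$. The first term of~\eqref{eq:S} is nonnegative. Moreover, $S_\pi=0$ exactly when each $y_j$ is at one of $s_1,\dots,s_j$. Since the positions are distinct, this means that each $y_j$ is at $s_j$, so (P1) holds. The permutations of $\{1,\dots,D\}$ act transitively on the patterns and permute the functions $S_\pi$, so (P2) holds. A clause needs at most $D^{2q}$ helpers.

\smallskip
In both parts a helper has $O(D+q)$ constraints, each of weight $O(q)$. The constants $\eta_\varphi$ are found by evaluating one proper assignment.
\end{proof}

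\begin{theorem}\label{thm:vc}
For all sufficiently large $c$ and all $k\ge1$, there is a binary instance $I$ of magnitude at most $k$, vertex cover number at most $c$ and size $(ck)^{O(\sqrt c)}$ with $\xc(I)\ge(ck)^{(1-o(1))c}$, where $o(1)$ tends to zero as $c\to\infty$, uniformly in $k$. Moreover, \maxstp\ with magnitude $1$ cannot be solved in $O^*(2^{o(\vc\log\vc)})$ time, with effective little-$o$, unless $\FPT=\Wone$.
\end{theorem}
\begin{proof}
Put $u=\lfloor c/\log c\rfloor$, $t=c-u-1$, $p=\lceil\sqrt c\rceil$ and $q=2p$. If $k\le4\log c$, let $D$ be the largest power of two not exceeding $u$, and use Lemma~\ref{lem:vc}(a). Otherwise let $D$ be the largest power of two not exceeding $ku$. Then $D\ge t$, and we use Lemma~\ref{lem:vc}(b). In either case we encode $\Phi_{r,p}$ with $r=t\log D$. The instance has $\vc\le c$ and size $(ck)^{O(\sqrt c)}$.

In both cases $ck/(16\log^2c)\le D\le ck$. The set $U$ of represented strings has $D^t$ elements in the first case. In the second it has
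\[
D(D-1)\cdots(D-t+1)\ge D^t\,t!/t^t\ge(D/e)^t
\]
elements. Lemma~\ref{lem:xc} now gives $\xc(I)\ge(ck)^{(1-o(1))c}$.

For the last claim, take the CNF encoding of \clique. Split each of its $h$ groups, after padding, into blocks of $b=\lceil\frac12\log\log\nu\rceil$ bits. Then $q=O(\log\nu/\log\log\nu)$ and $D\le2\sqrt{\log\nu}$, so $(qD)^{O(q)}=\nu^{O(1)}$. Lemma~\ref{lem:vc}(a) and~\eqref{eq:sat} give a polynomial-time reduction with $\vc=O(h\log\nu/\log\log\nu)$. Hence $\vc\log\vc=O(h\log(2h)\log\nu)$.
\end{proof}

\subsection{Treewidth}

Long rulers do not increase the treewidth, so a constant number of blocks suffices here.

\begin{theorem}\label{thm:tw}
Fix an integer $t\ge1$ and $\varepsilon>0$. For every sufficiently large power of two $D$ and every $1\le k\le D$, there is a binary instance $I$ with $n$ variables, magnitude at most $k$ and treewidth at most $t+1$ such that $nk+|I|\le D^{1+\varepsilon}$ and $\xc(I)\ge D^{t-\varepsilon}$.
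\end{theorem}
\begin{proof}
Take $I(\Phi_{r,p})$ in the standard layout with $b=\log D$, $r=tb$ and $p=\lceil\sqrt r\rceil$. There are at most $t+(2r)^{2p}=D^{o(1)}$ gadgets. Each has $O(D/k)$ variables and $O(D)$ constraints, so $nk+|I|\le D^{1+o(1)}$. Lemma~\ref{lem:xc} gives $\xc(I)\ge D^{t-o(1)}$.

For the tree decomposition, start with a bag $Z$ that contains $z$ and the $t$ block variables. For each gadget $\mathrm{Rul}(v,A)$, attach the bag $Z\cup\{v\}$, followed by the path of bags $\{v,p_{i-1},p_i\}$ for $1\le i\le L$. Every bag has at most $t+2$ elements.
\end{proof}

\section{A Comparison with Branching}\label{sec:branching}

We finally show that the formulas in Theorem~\ref{thm:upper} are optimal as well. The instances used so far store information only in the upper part of the elimination tree. We now store information on almost every level, using shorter rulers further down, and let it interact only with nearby levels. A circuit can forget such information, but a formula cannot.

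Every gate of a formula \emph{produces} a family of multisets. An input $w_c$ produces only $\{c\}$, and an input $0$ produces only $\emptyset$. A $\max$ gate takes the union of the families of its arguments, and a $+$ gate takes all sums of one member from each. The value of a gate is the largest weight of a multiset that it produces. A \emph{derivation} is a subtree that contains the output, both arguments of each of its $+$ gates, and one argument of each of its $\max$ gates. The formula produces exactly the multisets formed by the inputs of its derivations.

Let $K\ge2$, let $r_1,\dots,r_K\ge2$, and put $Q=r_1+\dots+r_{K-1}$. Let $T$ be the complete $Q$-ary tree with levels $1,\dots,K$, where the root has level $1$. A \emph{labelling} $\mu$ gives each node on level $i$ a string of $r_i$ bits. Write
\[
Y(\mu)=\{(e,\mu|_e): e\text{ is an edge of }T\},
\]
where $\mu|_e$ is the pair of labels at the ends of $e$. The following lemma is a variant, for labels of unequal lengths, of the formula bound in~\cite{KPR}. Complete trees are also used to separate monotone formulas from circuits in~\cite{KNar}.

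\begin{lemma}\label{lem:tree}
A formula that produces exactly the sets $Y(\mu)$ has at least $2^Q$ gates.
\end{lemma}
\begin{proof}
Suppose that derivations of $Y(\mu)$ and $Y(\mu')$ both contain a gate $\gamma$. Replacing the part below $\gamma$ in the first by that of the second gives a derivation of some $Y(\mu'')$. So both parts account for the same set $\mathcal E_\gamma$ of edges. Moreover, $\mu$ and $\mu'$ agree on the set $\partial\gamma$ of nodes that are incident with an edge in $\mathcal E_\gamma$ and with an edge outside it.

A formula is a tree, so both derivations contain the entire path from $\gamma$ to the output. Hence $\mu$ and $\mu'$ agree on the union $\Fix(\gamma)$ of the sets $\partial\gamma'$ along this path. Call $\gamma$ \emph{heavy} if the labels of $\Fix(\gamma)$ have at least $Q$ bits in total. At most a $2^{-Q}$ fraction of the labellings have a derivation through a given heavy gate. It therefore suffices to find a heavy gate in every derivation.

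We walk down the derivation. We maintain a gate $\gamma$ and a node $u$ on a level $i<K$, such that all edges at $u$ lie in $\mathcal E_\gamma$ and all proper ancestors of $u$ lie in $\Fix(\gamma)$. Start with the output and the root. Descend as long as some argument of the current gate in the derivation still accounts for all edges at $u$. There are at least two such edges, and an input accounts for at most one. So we stop at a $+$ gate $\gamma$ whose arguments $\gamma_1,\gamma_2$ split the edges at $u$, and then $u\in\partial\gamma_1\cap\partial\gamma_2$.

If $i=K-1$, then $\Fix(\gamma_1)$ contains a node on each of the levels $1,\dots,K-1$, and $\gamma_1$ is heavy. Suppose that $i<K-1$. If some child of $u$ has all its edges in $\mathcal E_{\gamma_1}$, or all in $\mathcal E_{\gamma_2}$, continue with this child and this gate. Otherwise consider any child $u'$ of $u$. The edge $uu'$ lies in $\mathcal E_\gamma$. Either $u'$ has an edge outside $\mathcal E_\gamma$, and $u'\in\partial\gamma$, or its edges are split between $\gamma_1$ and $\gamma_2$, and $u'\in\partial\gamma_1$. Thus all $Q$ children of $u$ lie in $\Fix(\gamma_1)$, and $\gamma_1$ is heavy.
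\end{proof}

\begin{theorem}\label{thm:formula}
For all sufficiently large $d$ and all $k\ge1$, there is a binary instance $I$ of magnitude at most $k$, treedepth at most $d$ and size $2^{O(\sqrt d\,(d+\log k))}$ such that every formula for $I$ has size at least $2^{(1-O(1/\sqrt d))F(d,k)}$.
\end{theorem}

The instance has size $2^{O(F(d,k)/\sqrt d)}$, so this bound again matches Theorem~\ref{thm:upper}.

\begin{proof}
Put $\tau=\lfloor\sqrt d\rfloor$ and $K=\tau-2$. For $1\le i\le K$, let
\[
b_i=d+\kappa-(i+1)\tau-4\qquad\text{and}\qquad r_i=\tau b_i.
\]
The numbers $b_i$ are positive and decreasing, and
\[
Q=\tau(\tau-3)\,(d+\kappa-4-\tau^2/2)=(1-O(1/\sqrt d))\,F(d,k).
\]

\smallskip\noindent
\emph{Construction.} Store the label of each node on level $i$ of $T$ in $\tau$ blocks of $b_i$ bits, all with the window $[2,2+2^{b_i})$. For every edge $e$ and every pair $\sigma$ of labels for its ends, add a one-bit block $y_{e,\sigma}$ with the window $\{0,1\}$. Let $\Phi_1$ contain the clauses $\neg y_{e,\sigma}\vee\ell$, where $\ell$ ranges over the literals on the bits at the ends of $e$ that are true under $\sigma$. Let $\Phi_2$ contain the unit clauses $y_{e,\sigma}$. Blocks that share a clause have disjoint windows, so we can take $I=I(\Phi_1\cup\Phi_2)$.

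The tree $T$ has at most $Q^K$ edges. Each edge has at most $2^{2r_1}$ bits $y_{e,\sigma}$, each of these occurs in $O(r_1)$ clauses, and every gadget has size $O(2^{b_1})$. This gives the stated size.

\smallskip\noindent
\emph{Treedepth.} Below $z$, put a copy of $T$ in which each node is replaced by a path on its $\tau$ block variables. Hang the variable for $y_{e,\sigma}$ below the path of the lower end of $e$. Below it, put the variables $v_\varphi$ of the clauses that contain $y_{e,\sigma}$. Finally, hang every ruler below its variable. If $e$ joins levels $i$ and $i+1$, then all positions in its gadgets lie in $[0,2^{b_i+1})$. By~\eqref{eq:depth}, these gadgets reach depth at most
\[
1+(i+1)\tau+2+(b_i+1-\kappa)=d.
\]
The rulers of the label blocks on level $i$ reach depth at most $1+i\tau+(b_i+1-\kappa)\le d$.

\smallskip\noindent
\emph{Optimal sets.} The unit clause $y_{e,\sigma}$ has a single probe. We call this probe \emph{special} and identify it with the pair $(e,\sigma)$. For a large $N$, put
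\[
w^*=N^2w_0+N\sum_{\varphi\in\Phi_1}w_\varphi+\sum_{\varphi\in\Phi_2}w_\varphi .
\]
Since $\Phi_1$ is satisfiable, a maximizer of $w^*$ is proper and satisfies a probe of every clause in $\Phi_1$. The string given by (E1) thus satisfies $\Phi_1$. If $\mu$ is the labelling in this string, then all satisfied special probes lie in $Y(\mu)$. Conversely, (E2) shows that every $Y(\mu)$ is attained in full by such an assignment, and all sets $Y(\mu)$ have the same size. So the consistent sets of maximum $w^*$-weight, restricted to the special probes, are exactly the sets $Y(\mu)$.

\smallskip\noindent
\emph{Formula size.} Consider a formula for $I$. By~\eqref{eq:down}, every multiset that it produces is an integer point of $P(I)$, and hence a consistent set. It produces every inclusion-maximal consistent set, as one sees by evaluating it at the characteristic vector of that set. All entries of $w^*$ are positive, so it produces every consistent set of maximum $w^*$-weight.

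Evaluate the formula at $w^*$, and replace each $\max$ gate whose arguments differ in value by its larger argument. By induction over the gates, the result produces exactly the consistent sets of maximum $w^*$-weight. Now replace all inputs other than the special probes by $0$. The resulting formula is no larger than the original and produces exactly the sets $Y(\mu)$. By Lemma~\ref{lem:tree}, it has at least $2^Q$ gates.
\end{proof}

\section{Concluding Remarks}

We determined the dependence of \maxstp\ on treedepth and magnitude in three models. For fixed magnitude, the leading term of the exponent is $d^2/4$ for circuits and linear programs, and $d^2/2$ for formulas. In these models, the vertex cover and treewidth algorithms of~\cite{source} admit only lower-order improvements in their exponents.

Several questions remain. Theorem~\ref{thm:formula} concerns formulas, and it does not exclude a polynomial-space algorithm of another kind with a constant below $1/2$. Our algorithms assume that the elimination forest is given, and we do not know whether the constant $1/4$ can be reached without it. For vertex cover, the lower bound for arbitrary algorithms fixes the exponent only up to a constant factor. For treewidth, it would be interesting to close the additive gap left by Theorem~\ref{thm:tw}.

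\end{document}
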